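Claude

*Autonomous unpublished manuscript*

UDC 517.977.5

# A ONE-SIDED ŁOJASIEWICZ INEQUALITY AND FINITENESS OF GLOBAL SEARCH FOR ANALYTIC BOLZA PROBLEMS WITH POLYHEDRAL CONTROLS

A Bolza functional with a convex terminal part and an integrand strongly convex in the state is maximized over a state-linear system. The data are analytic, the control part is polyhedral, and the input matrix has full column rank. The residual of Pontryagin's maximum principle is shown to satisfy a Łojasiewicz inequality below every level of the functional, although the inequality can fail above a level. Singular arcs and degenerate switchings are allowed. It follows that every chain of strictly improving extremals is finite, and that the states of the local search converge from any initial control if the errors are $O(s^{-2-\varsigma})$, $\varsigma>0$. For $C^\infty$ data even the exact local search can diverge.

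**Keywords:** nonconvex optimal control, Pontryagin's maximum principle, local and global search, Łojasiewicz inequality, singular arcs.

**1. Introduction.** A nonconvex optimal control problem may have many extremals, that is, processes satisfying Pontryagin's maximum principle (PMP). Strekalovsky's approach [1, 2] has two stages: a Local Search Algorithm (LSA) approaches an extremal, and a global search leaves it for a better one. Two questions underlie this scheme. Does the first stage converge? Can the second stage be repeated forever?

For the maximization of a convex Bolza functional, it is proved in [1] that the PMP residual $W$ tends to zero along the LSA. Theorem 2 of [1] also asserts that the states converge. Its argument gives only square-summable steps, and the assertion is false even for $C^\infty$ data (Example 3 below).

For analytic data the usual tool is the Łojasiewicz inequality [3, 4], which Simon [5] extended to infinite dimensions. It is available for smooth control problems with a quadratic control cost [6, 7]. For bang-bang problems the LSA is also known as the thresholding scheme. Its convergence has been proved for a one-dimensional Poisson problem [8], for three elliptic problems under a large volume constraint [9], and near smooth local minimizers of the Dirichlet energy on the two-dimensional torus [10]. The last work, by Ferreri and Mazari-Fouquer, is the closest in method. It applies Simon's reduction at a switching set where the switching function has a nonzero gradient.

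Here we answer both questions for the analytic polyhedral problems of Section 2, with any number of states and controls and with no assumption on the extremals. We prove that for every $c$ there is $\alpha<2$ such that
$$W(u)\ge (c-J(u))^\alpha$$
whenever the value $J(u)$ is slightly below $c$. Simon's reduction would give a two-sided inequality, and that is false in this class, since infinitely many extremal values can accumulate from above. Instead we cut a nearly extremal process into boundedly many pieces, each oscillating about an analytic arc. After a resolution of singularities, the oscillations contribute to a scaling identity with a definite sign.

Section 2 states the problem, and Section 3 reduces the inequality to an estimate for nearly extremal processes. Sections 4–6 prove this estimate. Section 7 treats the local and global search. Section 8 gives three examples, and Section 9 concludes.

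**2. Formulation of the problem.** On $T=[t_0,t_1]$ consider the problem
$$\dot x=A(t)x+D(t)b(u),\qquad x(t_0)=x_0\in\mathbb R^n,\qquad u(t)\in U,\tag{1}$$
$$J(u)=\varphi(x(t_1))+\int_T\big[g(x,t)+\langle l(t),b(u)\rangle+f(u)\big]dt\uparrow\max .\tag{2}$$
Controls are measurable, $U$ is compact, and $b,f$ are continuous. We assume the following.

**(A1)** The data $A,D,l,\varphi,g$ are real analytic near their domains $T$, $\mathbb R^n$, $\mathbb R^n\times T$, and $D(t)$ has full column rank for all $t\in T$.

**(A2)** The function $\varphi$ is convex, and $g_{xx}\ge\chi\,\mathrm{Id}$ with $\chi>0$.

**(A3)** The function $h(p)=\max_{v\in U}[\langle p,b(v)\rangle+f(v)]$ is a maximum of finitely many affine functions.

Condition (A3) holds for every finite $U$. It also holds if $U$ is a polytope, $b(u)=u$, and $f$ is convex or piecewise affine.

Complete $D(t)$ to an invertible analytic matrix and use it as a change of the state. Then remove $l$ by integrating $\langle l,\dot x-Ax\rangle$ by parts, which adds affine terms to $\varphi$ and $g$. Thus we may assume $D=\mathrm{Id}$ and $l=0$.

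A *relaxed control* takes values in the polytope $\operatorname{dom}h^*$, where $h^*$ is the convex conjugate of $h$. For such controls, $b(u)$ and $f(u)$ in (1), (2) are replaced by $u$ and $-h^*(u)$. Note that $f(v)\le-h^*(b(v))$.

**3. Linearized problem.** Let $I_u$ be obtained from $J$ by replacing $\varphi,g$ with their first-order Taylor polynomials in $x$ along the trajectory $x_u$. With the usual adjoint function $\psi_u$,
$$I_u(v)=\mathrm{const}+\int_T[\langle\psi_u,b(v)\rangle+f(v)]\,dt .$$
Hence relaxation does not change $\sup I_u$. The number $W(u)=\sup I_u-I_u(u)$ is the PMP residual of [1]. It vanishes exactly at extremals. The LSA chooses $u^{s+1}$ so that
$$I_{u^s}(u^{s+1})\ge\sup I_{u^s}-\delta_s,\qquad \delta_s\ge0,\quad\sum\delta_s<\infty.\tag{3}$$
The pointwise rule of [1] implies (3). By (A2),
$$J(u^{s+1})-J(u^s)+\delta_s\ge W(u^s)+\tfrac\chi2\|x^{s+1}-x^s\|^2_{L_2}.\tag{4}$$

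Suppose that the inequality of Section 1 fails at a level $c$. Then there are controls $u_j$ with
$$0<c-J(u_j)<1/j,\qquad W(u_j)<(c-J(u_j))^{2-1/j}.$$
Put $\|x\|^2=\|x\|_{L_2}^2+|x(t_1)|^2$. Let $\tilde u_j$ maximize the concave functional $I_{u_j}(v)-\frac12\|x_v-x_{u_j}\|^2$ over the weakly compact set of relaxed controls. Comparison with $v=b(u_j)$ gives
$$\tfrac12\|x_{\tilde u_j}-x_{u_j}\|^2\le I_{u_j}(\tilde u_j)-I_{u_j}(u_j)\le W(u_j).$$
Hence $J(\tilde u_j)-J(u_j)=O(W(u_j))$. Set $\Gamma_j=c-J(\tilde u_j)$ and $\varepsilon_j=\Gamma_j^{1-1/(2j)}$.

To avoid repeated passage to subsequences, fix a free ultrafilter on the indices $j$. In Sections 4–6 numbers, intervals and functions are sequences in $j$ unless called *fixed*, and the index is omitted. Limits are taken along the ultrafilter, and relations hold on a set belonging to it. We write $X\lesssim Y$ for $X=O(Y)$, $X\ll Y$ for $X=o(Y)$, and $X\asymp Y$ for two-sided bounds. Bounded sequences converge, and for positive sequences either $X\lesssim Y$ or $Y\ll X$.

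Write $u$ for $\tilde u_j$. Its optimality conditions take the form
$$\dot x=Ax+u,\qquad u\in\partial h(\psi),\qquad\dot\psi=-A^\top\psi-\nabla g(x,t)+e .\tag{5}$$
Here $e=\nabla g(x,t)-\nabla g(x_{u_j},t)+x-x_{u_j}$. The functions $x,e,\psi,\dot\psi$ are uniformly bounded and uniformly Lipschitz. Therefore
$$0<\Gamma\le\varepsilon\to0,\qquad\|e\|_{L_2}+\max|e|^2+|\psi(t_1)-\nabla\varphi(x(t_1))|\lesssim\varepsilon.\tag{6}$$
We shall prove that $\Gamma\lesssim\varepsilon^{1+\gamma}$ for a fixed $\gamma>0$. This contradicts the definition of $\varepsilon$.

**4. Decomposition of a process.**

*Analytic families.* We use the following form of the uniformization and normal crossings theorems [11, Theorem 0.1, Corollary 4.9].

**(R)** Let $z_j\to z_*$ in a Euclidean space. Take any family of equations, analytic near $z_*$, that the sequence satisfies, and finitely many functions analytic near $z_*$. Then there are an analytic germ $z(y)$ at $y=0$ and a sequence $y^{(j)}\to0$ with $z(y^{(j)})=z_j$ such that the equations hold identically in $y$, and each of the functions becomes either zero or a monomial times a nonvanishing analytic function.

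Indeed, finitely many of the equations generate the others. The maps in the cited theorems are proper and surjective, so the sequence lifts.

Call a function on an interval $S$ *tame* if it has the form $\lambda(t,z_j)$, where $z_j\to z_*$ and $\lambda$ is analytic near $(\lim S)\times\{z_*\}$. A tame function factors as $P\Theta$, where $P$ is a polynomial in $t$ of bounded degree and $\Theta$ is tame with a positive limit.

To see this, take the Taylor coefficients of $\lambda(\cdot,z)$ at a point of $\lim S$, and choose finitely many that generate the ideal of all of them. Apply (R) to these and to their differences. The resulting monomials are totally ordered by divisibility [11, Lemma 4.7]. So either $\lambda(t,z(y))\equiv0$, or it is a monomial in $y$ times a function $\tilde\lambda$ with $\tilde\lambda(\cdot,0)\not\equiv0$. Weierstrass preparation at the zeros of $\tilde\lambda(\cdot,0)$ gives the factorization.

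Write $S=[\tau,\tau+\rho]$ and $\theta=(t-\tau)/\rho$. Equivalence of norms on polynomials has two consequences. A bounded multiple of a tame function converges in $C^1$, as a function of $\theta\in[0,1]$, to an analytic function. The maximum of a nonnegative tame function is bounded by a constant times its average against a fixed bump in $\theta$, uniformly over subintervals.

Call $\lambda$ *root-free* on $S$ if $P=0$ or no complex root of $P$ has its real part in the interior of $S$. Finitely many cuts make any tame function root-free. If $\lambda\ge0$ is root-free, then
$$-\frac{C\lambda}{\tau+\rho-t}\le\dot\lambda\le\frac{C\lambda}{t-\tau}.\tag{7}$$
Moreover, $P$ then has nonnegative coefficients in the Bernstein basis $\theta^k(1-\theta)^{\deg P-k}$. Both facts follow by factoring $P$ into real linear and quadratic factors.

*Pieces.* A *cell* is a polytope $F=\partial h(p_F)$. There are finitely many cells, and their faces are cells. A *piece* is an interval $S$ of length $0<\rho\le\rho_0$, together with a cell $F$ containing $u(t)$ for almost all $t\in S$. The fixed number $\rho_0\le1$ is specified below. Let $\Pi$ be the orthogonal projection onto $E=\operatorname{span}(F-F)$, and put
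$$\phi=\Pi(\psi-p_F),\qquad d(S)=\|\dot\phi\|_{L_2(S)}.$$
On a piece, $u$ maximizes $\langle\phi,\cdot\rangle$ over $F$, and $-h^*(u)=f_F(u)$, where $f_F(v)=h(p_F)-\langle p_F,v\rangle$. Passing to a subinterval or to a face does not increase $d$.

A *partition* $\mathcal P$ divides $T$ into a fixed number of pieces, and $d(\mathcal P)$ is the largest of their $d(S)$. Partitions exist because $\psi$ is bounded and Lipschitz and $\partial h(p')\subset\partial h(p)$ for $p'$ near $p$.

A subinterval of a piece is a *cycle* if $u$ does not stay in one proper face of $F$ on it. By compactness of the unit sphere of $E$, there is a fixed $\vartheta\in(0,1)$ with the following property: if $\phi\ne0$ on an interval and its direction stays within the angle $\vartheta$ of one vector, the interval is not a cycle. Consequently $\max_S|\phi|\lesssim\int_S|\dot\phi|$ on every cycle $S$.

*Reference arcs.* A *reference arc* is a solution of
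$$\dot{\bar x}=A\bar x+a,\quad a\in\operatorname{aff}F,\qquad\dot{\bar\psi}=-A^\top\bar\psi-\nabla g(\bar x,t),\qquad\Pi(\bar\psi-p_F)=0 .$$
By (A2), the relation $\Pi(A^\top\bar\psi+\nabla g)=0$ determines $\Pi\bar x$ analytically from $t$, $\Pi^\perp\bar x$ and $\Pi^\perp\bar\psi$. The last two functions obey an analytic differential equation. The arc *based at* $t_*$ has the same $\Pi^\perp$-components as $(x,\psi)$ at $t_*$. Choose $\rho_0$ so that these arcs exist and are uniformly bounded for $t\in T$, $|t-t_*|\le\rho_0$. They are tame. The control $a$ need not lie in $F$.

The deviations $w=\psi-\bar\psi$ and $\nu=\bar x-x$ satisfy $\Pi w=\phi$ and
$$\dot\nu=A\nu+a-u,\qquad\dot w=M\nu-A^\top w+e,\qquad M=\int_0^1g_{xx}(x+r\nu,t)\,dr.\tag{8}$$
The matrix $\Pi M\Pi$ is uniformly invertible on $E$, and $a-u\in E$. So, on a cycle $S$ containing the base point, Gronwall's lemma gives
$$|w|+|\Pi^\perp\nu|\lesssim q(S),\qquad|\nu|\lesssim|\dot\phi|+|e|+q(S),\qquad q(S):=\int_S(|\dot\phi|+|e|).\tag{9}$$
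In particular, two arcs based in a cycle $S$ differ by $O(q(S))$ on their common domain, and so do their controls.

Define
$$R=g(x,t)-g(\bar x,t)+\langle\nabla g(\bar x,t),\nu\rangle,\qquad V=\langle w,u-a\rangle,\qquad\mathcal E=R+V-\langle w,A\nu\rangle .$$
Then $R\asymp|\nu|^2$ and $\langle M\nu,\nu\rangle=2R+O(|\nu|^3)$. Since $V=\max_{v\in F}\langle w,v-a\rangle$, it is Lipschitz, and $\dot V=\langle\dot w,u-a\rangle-\langle w,\dot a\rangle$ almost everywhere. Also $\dot R=\langle M\nu,\dot\nu\rangle+O(|\nu|^2)$. Hence (8) yields the energy and virial identities
$$\dot{\mathcal E}=-\langle w,\dot a\rangle+O(|\nu|^2+|w|^2+|e|),\qquad\frac d{dt}\langle w,\nu\rangle=\langle M\nu+e,\nu\rangle-V.\tag{10}$$
Suppose that $a=\sum\lambda_iv_i+\pi$, where the $v_i$ are vertices of $F$, $\lambda_i\ge0$ and $\sum\lambda_i=1$. Put
$$\sigma_i=\langle w,u-v_i\rangle\ge0,\qquad Q=\sum\lambda_i\sigma_i=V+\langle w,\pi\rangle,\qquad H=R+Q-\langle w,A\nu\rangle.$$
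Then
$$\dot H=\sum\dot\lambda_i\sigma_i+\langle\pi,\dot w\rangle+O(|\nu|^2+|w|^2+|e|).\tag{11}$$

**Definition.** A piece with a reference arc and such a representation of $a$ is *prepared with amplitude* $\kappa$ if the $\lambda_i$ are tame and root-free and
$$\sqrt\varepsilon\lesssim\kappa\lesssim1,\qquad\int_S|\nu|^2\lesssim\kappa^2\rho,\qquad|w|\lesssim\kappa\rho,\qquad|\pi|\lesssim\kappa/\rho.\tag{12}$$
A vertex $v_i$ is *heavy* on it if $\rho\max_S\lambda_i\gg\kappa$.

On a prepared piece, integrating the virial identity against a bump gives a point in the middle third where $H\lesssim\kappa^2$. To the left of this point, (7) and (11) give $\dot H\ge-C(H+C\kappa^2)/\rho-C|e|$. To the right they give the corresponding upper bound. By Gronwall's lemma, $|\nu|^2+Q\lesssim\kappa^2$ throughout $S$.

We now construct prepared pieces. Triangulate $F$ using its vertices. For each simplex $\Delta$, of any dimension, take the normal cone in $E$ of the smallest face containing $\Delta$. Split it into convex polyhedral cones $N$ of angular diameter less than $\vartheta/2$. By projection onto $F$, the polyhedra $\Delta+N$ cover $\operatorname{aff}F$.

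Let $a^\circ$ be a reference control. Consider the affine functions defining these polyhedra and the barycentric coordinates of the orthogonal projections onto all $\operatorname{aff}\Delta$. Cut the time interval so that all of them are root-free along $a^\circ$. On each resulting interval, $a^\circ$ stays in one $\Delta+N$:
$$a^\circ=\sum\lambda_iv_i+\pi^\circ,\qquad\pi^\circ\in N,\qquad\langle\mathbf n,v-v_i\rangle\le0\quad(\mathbf n\in N,\ v\in F).$$
Here the $v_i$ are the vertices of $\Delta$. Let $a$ be another reference control, with deviation $\nu$. If $N\neq\{0\}$, take a unit vector $\mathbf n\in N$. Then
$$\tfrac12|\pi^\circ|\le\langle\mathbf n,\pi^\circ\rangle\le\langle\mathbf n,a^\circ-u\rangle=\langle\mathbf n,\dot\nu-A\nu+a^\circ-a\rangle .$$
Averaging against a bump on any subinterval of length $\rho$ gives, on that subinterval,
$$\max|\pi^\circ|\lesssim\rho^{-3/2}\|\nu\|_{L_2}+\max|a-a^\circ|.\tag{13}$$

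Let $\varepsilon+d(S)^2\lesssim\Lambda\lesssim1$. We split $S$ into prepared pieces by induction on $\dim F$. Intervals that are not cycles pass to a smaller face. If $S$ is a cycle, base $a^\circ$ in $S$ and cut as above. On each resulting cycle, of length $\rho$, base a new arc $a$ and put $\kappa=\min(1,\sqrt{\Lambda/\rho})$. We have $|a-a^\circ|\lesssim q(S)\lesssim\kappa$. So (9) and (13) give (12) with $\pi=\pi^\circ+a-a^\circ$. We have proved the following.

**Lemma 1.** *On a prepared piece $|\nu|^2+Q\lesssim\kappa^2$, with a constant depending only on the data and on the constants in (6), (7), (12). If $\varepsilon+d(S)^2\lesssim\Lambda\lesssim1$, then the piece $S$ splits into finitely many prepared pieces with $\kappa^2\rho\lesssim\Lambda$.*

**5. A scaling identity.** Take a partition into prepared pieces with $\kappa^2\rho\lesssim\Lambda$, where $\varepsilon\lesssim\Lambda\lesssim1$. Write $[\,\cdot\,]_S$ for the increment between the ends of $S$. Since
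$$\frac d{dt}\langle\bar\psi,\nu\rangle=-\langle\nabla g(\bar x,t),\nu\rangle+f_F(u)-f_F(a),$$
we have
$$J=\Phi+\sum_S\int_SR,\qquad\Phi=\varphi(x(t_1))+\sum_S\Big\{\int_S\big(g(\bar x,t)+f_F(a)\big)+[\langle\bar\psi,\nu\rangle]_S\Big\}.\tag{14}$$
The function $\Phi$ is analytic in finitely many parameters: the interior nodes $\tau$, the values $x(\tau)$ and $x(t_1)$, and the initial data of the reference arcs. Moreover, $\Phi-c=-\Gamma-\sum\int R=O(\Lambda)$.

On each piece write
$$\lambda_i=\sum_k\lambda_{ik},\qquad\lambda_{ik}=\frac\kappa\rho\,\beta_{ik}\Theta_i\,\theta^k(1-\theta)^{\deg P_i-k},\qquad\beta_{ik}\ge0 .$$
Expand the components of $\pi$ in the same way. Their coefficients may have either sign, but are bounded by (12).

Add the following to the list of parameters:

- $\Lambda$, all amplitudes $\kappa$, and the parameters of all tame functions involved;
- the bounded ratios $(\Phi-c)/\Lambda$, $\kappa^2\rho/\Lambda$ and $\nu_\tau/\kappa$, where $\nu_\tau$ is the value of $\nu$ at an end of a piece;
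- all bounded Bernstein coefficients, and the reciprocals of the unbounded ones.

After clearing denominators, the definitions of the ratios are analytic equations in these parameters. So are the expansions and the identities $\sum\lambda_i=1$ and $a=\sum\lambda_iv_i+\pi$, through their Taylor coefficients in $\theta$. Apply (R) so that $\Lambda$, all $\rho$, all $\kappa$ and the reciprocals $1/\beta_{ik}$ become monomials times nonvanishing functions.

Choose a coordinate $y_l$, and let $\partial=y_l\,\partial/\partial y_l$, evaluated at $y^{(j)}$. It acts on the parameters only. Denote the exponents of $y_l$ in the above monomials by $m,m_\rho,m_\kappa,m_{ik}$. For every analytic function of $y$, the result of applying $\partial$ is $O(y_l)$. Therefore
$$\begin{gathered}\partial\Phi=m(\Phi-c)+O(y_l\Lambda),\qquad\partial\nu_\tau=m_\kappa\nu_\tau+O(y_l\kappa),\\(2m_\kappa+m_\rho-m)\kappa^2\rho=O(y_l\Lambda),\qquad m_\rho\rho+m_\kappa\kappa=O(y_l).\end{gathered}\tag{15}$$

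We compute $\partial\Phi$ in a second way. At fixed $t$ we have $\partial a\in E$, $\partial\bar\psi\perp E$ and
$$\partial\big(g(\bar x,t)+f_F(a)\big)=-\frac d{dt}\langle\bar\psi,\partial\bar x\rangle .$$
The function $\mathcal H=g(x,t)+\langle\psi,Ax\rangle+h(\psi)$ is continuous. Telescoping and (6) give
$$\partial\varphi(x(t_1))=\sum_S\big[\langle\psi,\partial(x(\tau))\rangle-\mathcal H\,\partial\tau\big]_S+O(y_l\varepsilon).$$
Substitute $\partial(x(\tau))=\partial\bar x+\dot{\bar x}\,\partial\tau-\partial\nu_\tau$ and add the derivatives of the other terms of (14). This gives
$$\partial\Phi=\sum_S\big[\langle w,\partial\bar x\rangle+\langle\partial\bar\psi,\nu\rangle-\langle w,\partial\nu_\tau\rangle-\mathcal E\,\partial\tau\big]_S+O(y_l\Lambda).\tag{16}$$

Let $\xi$ interpolate $\partial\tau$ affinely on $S$. Then $\xi=O(y_l)$ and $\dot\xi=m_\rho+O(y_l)$. Use (8), the linearized reference equations, (10), (15) and Lemma 1. Up to $O(y_l\Lambda)$, they give
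$$\begin{aligned}{}[\langle w,\partial\bar x\rangle+\langle\partial\bar\psi,\nu\rangle]_S&=\int_S\langle w,\partial a\rangle,\\ [\langle w,\partial\nu_\tau\rangle]_S&=m_\kappa\int_S(2R-V),\\ [\mathcal E\,\partial\tau]_S&=m_\rho\int_S(R+V)-\int_S\xi\langle w,\dot a\rangle .\end{aligned}$$
Insert these in (16) and compare with (15). The terms containing $R$ combine with $m(\Phi-c)$ into $m(J-c)=-m\Gamma$. With $\mathcal D=\partial+\xi\frac d{dt}+m_\rho-m_\kappa$, we obtain
$$m\Gamma=\sum_S\int_S\Big(\sum_i\sigma_i\,\mathcal D\lambda_i-\langle w,\mathcal D\pi\rangle\Big)+O(y_l\Lambda).$$

The operator $\partial+\xi\frac d{dt}$ differentiates at fixed $\theta$. Hence $\mathcal D\pi=O(y_l\kappa/\rho)$, and the same bound holds for $\mathcal D\lambda_{ik}$ when $\beta_{ik}$ is bounded. When $\beta_{ik}$ is unbounded, $\mathcal D\lambda_{ik}=(-m_{ik}+O(y_l))\lambda_{ik}$. Since $\int_SQ\lesssim\Lambda$, we conclude that
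$$m\Gamma+\sum_S\sum_{\beta_{ik}\to\infty}m_{ik}\int_S\lambda_{ik}\sigma_i\lesssim|y_l|\Lambda.\tag{17}$$
All terms on the left are nonnegative. This is where we use that $J$ lies below $c$.

If $\Lambda\to0$, take the smallest $|y_l|$ among the variables occurring in its monomial. Then $m\ge1$ and $|y_l|\lesssim\Lambda^\gamma$ for a fixed $\gamma>0$.

Next, if $\beta_{ik}\to\infty$, then $m_{ik}\ge1$ for some $l$, so $\int_S\lambda_{ik}\sigma_i\ll\Lambda$. Suppose that $\kappa^2\rho\asymp\Lambda$ and $v_i$ is heavy. Then some $\beta_{ik}\to\infty$. The function $\sigma_i/(\kappa\rho)$ is uniformly Lipschitz in $\theta$, so it tends to zero uniformly. The terms with bounded $\beta_{ik}$ therefore also contribute $o(\Lambda)$ to $\int\lambda_i\sigma_i$. We arrive at the following.

**Lemma 2.** *Consider a partition into prepared pieces with $\kappa^2\rho\lesssim\Lambda$ and $\varepsilon\lesssim\Lambda\lesssim1$. If $\Lambda\to0$, then $\Gamma\lesssim\Lambda^{1+\gamma}$ for a fixed $\gamma>0$. On any piece with $\kappa^2\rho\asymp\Lambda$, each heavy vertex satisfies*
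$$\max_S\sigma_i\ll\kappa\rho,\qquad\int_S\lambda_i\sigma_i\ll\kappa^2\rho.\tag{18}$$

**6. The one-sided inequality.** It remains to find a partition with $d(\mathcal P)^2\lesssim\varepsilon$. Suppose instead that $d(\mathcal P)^2\gg\varepsilon$ for every partition. We shall construct infinitely many cycles accumulating at a point, and then show that the direction of $\phi$ cannot turn so often.

*Step 1: accumulating cycles.* Call a piece *small* if $d(S)\ll d(\mathcal P)$ for every partition $\mathcal P$. Call it *bad* if its interval cannot be split into finitely many small pieces. No partition consists only of small pieces, so bad pieces exist. Take one whose cell $F$ has the least dimension, and give all its subintervals the cell $F$. A bad subinterval is then a cycle and is not small. If it is cut into finitely many parts, one of them is bad.

A cycle can be removed from either end of a bad interval so that the rest is bad. To do so, remove the longest end segment that is not a cycle, if there is one, and then a further segment so short that $d^2\le\varepsilon$ on it.

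Construct nested bad intervals $S^k$ as follows. Divide $S^k$ into two parts with equal $d$ and keep a bad one. Remove a cycle from each of its ends. Bisect the remainder by length, and let $S^{k+1}$ be a bad half.

For infinitely many $k$, the part discarded first lies on the same side. We keep these $k$ and take that side to be the right one. The other case is symmetric, since reversing time and the signs of $\nu,A,e$ preserves (8). Let $r_k$ be the right end of $S^k$. Then
$$[r_{k+1},r_k]\text{ is a cycle},\qquad d([r_{k+1},r_k])\asymp d(S^k)\quad\text{uniformly in }k.\tag{19}$$

Choose $t_*$ lying in every $S^k$: for each $j$, take a point of the last of the first $j$ intervals up to which they are defined and nested. Make a fixed linear change of the state so that $g_{xx}(x(t_*),t_*)\to\mathrm{Id}$. This changes $d$ by bounded factors only. All further constructions use the new coordinates.

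Base $a^\circ$ at $t_*$, and cut to the right of $t_*$ as in Section 4. All $r_k$ with large $k$ lie in one of the resulting intervals. Its left end belongs to every $S^k$. Take this end as the origin of time, and base the reference arc $a$ there. By the remark after (9), $|a-a^\circ|\lesssim d(S^k)$ for every $k$.

Call $t$ *admissible* if $r_k\le t\le r_1$ for some fixed $k$. We discard finitely many initial $k$ whenever convenient, so $r_1$ is as small as needed. Below, the constants $C$ and the constants in (20)–(23) do not depend on $k$ or on the admissible $t$. An inequality proved for every admissible $t$ in a range $[r_k,r_1]$ holds simultaneously on that range, since otherwise its failures would form an admissible sequence.

By (19), the piece $[0,t]$ is not small. By (9) and (13), it is prepared with amplitude $d([0,t])/\sqrt t$. Put
$$\kappa(t)^2=\max_{[0,t]}(|\nu|^2+2Q).$$
Lemma 1 and (8) give
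$$\kappa(t)^2t\asymp d([0,t])^2\gg\varepsilon.\tag{20}$$
Since $|\dot\phi|\lesssim\kappa(t)$ on $[0,t]$, (19) implies $r_k-r_{k+1}\ge r_k/C$. Thus the $r_k$ decrease geometrically, and $\theta t$ is admissible for each fixed $\theta\in(0,1]$. We may also assume that the $\lambda_i$ are root-free on $[0,2r_1]$, so
$$-C\lambda_i(t')/t\le\dot\lambda_i(t')\le C\lambda_i(t')/t'\qquad(0<t'\le t).\tag{21}$$

Some partition has $d(\mathcal P)\lesssim d([0,t])$. Restrict it to the complement of $[0,t]$, prepare it by Lemma 1 with $\Lambda=\kappa(t)^2t$, and add the piece $[0,t]$. Lemma 2 shows that *(18) holds on $[0,t]$ for every admissible $t$.*

Applying (9) on $[0,r_k]$ for all $k$ gives $|w(0)|\ll\kappa(t)t$. Hence $\phi(t)/t=\dot\phi(0)+O(t)+o(1)$. The cycles in (19) force $\dot\phi(0)\to0$. Let $\omega$ denote any quantity bounded by $Ct+o(1)$. Then $\kappa(t)\le\omega$ and $M=\mathrm{Id}+O(\omega)$ on $[0,t]$. With $\kappa=\kappa(t)$, relations (8), (9), (11) give, on $[0,t]$,
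$$\begin{gathered}\dot w=\nu+O(\omega\kappa),\qquad\dot\nu=\sum\lambda_iv_i-u+\pi^\circ+O(\kappa),\\w-\phi=O(\omega\kappa t),\qquad H=\tfrac12|\nu|^2+Q+O(\omega\kappa^2),\end{gathered}\tag{22}$$
$$H(t'')-H(t')=\int_{t'}^{t''}\Big(\sum\dot\lambda_i\sigma_i+\langle\pi^\circ,\nu\rangle\Big)+O(\omega\kappa^2).\tag{23}$$

*Step 2: degenerate scales.* For admissible $\rho$ put $K(\theta)=\lim\kappa(\theta\rho)/\kappa(\rho)$. Call $\rho$ *degenerate* if $K(0+)=0$. We show that not all scales are degenerate. The estimate adapts the energy method used for uniqueness in impact problems with analytic data, as in Ballard [12].

Let $\rho$ be degenerate, and put $\kappa=\kappa(\rho)$ and $\hat\rho=\lim\rho$. The functions $\nu^\circ(t)=\int_0^t\pi^\circ$ and $w^\circ(t)=\int_0^t\nu^\circ$ take values in $N$. Define
$$G(\theta)=\lim\kappa^{-2}\max_{[0,\theta\rho]}\big(\tfrac12|\nu-\nu^\circ|^2+Q\big).$$
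Let $p-1$ be the order at zero of the analytic function $\lim\rho\,\pi^\circ(\rho\theta)/\kappa$. If this function vanishes identically, put $p=\infty$ and $\theta^\infty=0$. Constants $C'$ may depend on $\rho$. We have $G\le CK^2$ and $K^2\le CG+C'\theta^{2p}$.

For vertices that are not heavy on $[0,\rho]$, let $\hat\lambda_i(\theta)=\lim\rho\lambda_i(\rho\theta)/\kappa$ and $\hat\sigma_i(\theta)=\lim\sigma_i(\rho\theta)/(\kappa\rho)$. Since $\langle\nu^\circ,u-v_i\rangle\le0$, (22) gives, on $[0,t]$,
$$\frac d{dt}\big(\tfrac12|\nu^\circ|^2-\langle\nu^\circ,\nu\rangle\big)\le-\langle\pi^\circ,\nu\rangle+C\kappa(t)^2 .$$
Integrate this and add (23), starting from $\theta'\rho$ with fixed $\theta'>0$. Heavy vertices contribute $o(\kappa^2)$ by (18) and (21). Pass to the limit in $j$, and then let $\theta'\to0$. The error term is $C\hat\rho\theta K^2$, and its part containing $G$ can be absorbed because $r_1$ is small. Thus
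$$G(\theta)\le(1+\theta)\int_0^\theta\sum|\hat\lambda_i'|\hat\sigma_i+C'\hat\rho\,\theta^{2p+1},\qquad\sum\hat\lambda_i\hat\sigma_i\le G.\tag{24}$$
Moreover, $\sigma_i\le\langle w-w^\circ,u-v_i\rangle$. So (22) gives
$$\hat\sigma_i(\theta)+\lim\frac{|\phi-w^\circ|(\rho\theta)}{\kappa\rho}\le C'\theta\big(\sqrt{G(\theta)}+\hat\rho\,\theta^{p+1}\big).\tag{25}$$

Put $\beta^*=2p+1$ if $\hat\rho>0$, and $\beta^*=\infty$ otherwise. Let $\beta$ be the supremum of the $r\ge0$ with $G=O(\theta^r)$. Suppose that $\beta<\beta^*$.

If $\hat\lambda_i$ has order greater than $\beta/2$ at zero, (25) bounds its contribution to (24) by $O(\theta^{\beta+1/2})$. Otherwise $|\hat\lambda_i'|\le(\frac\beta{2\theta}+C')\hat\lambda_i$ near zero. Hence, for some $\beta'>\beta$,
$$G\le(1+\theta)Y+O(\theta^{\beta'}),\qquad Y(\theta)=\int_0^\theta\Big(\frac\beta{2r}+C'\Big)G(r)\,dr=o(\theta^{\beta/2}).$$
Then $Y'\le(\frac\beta{2\theta}+C')Y+O(\theta^{\beta'-1})$ with a larger $C'$. Integration gives $Y=O(\theta^{\beta'})$, and so $G=O(\theta^{\beta'})$. This is a contradiction, so $\beta\ge\beta^*$.

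If $\beta^*=\infty$, then $G$ vanishes to infinite order at zero. By (21) and (24), it also satisfies $G(\theta)\le C'\int_0^\theta G(r)\,dr/r$ on $(0,1]$. Hence $G\equiv0$. Since $K(1)=1$, this rules out $p=\infty$. It also shows that
$$\kappa(\rho)\le(1+o(1))\,\rho\max_{[0,\rho]}|\pi^\circ|\quad\text{if $\rho$ is degenerate and }\rho\to0.\tag{26}$$

Because $N$ is narrow, $\lim|w^\circ(\rho\theta)|/(\kappa\rho)$ is comparable to $\theta^{p+1}$. By (25), $\phi(\rho\theta)$ lies within the angle $\vartheta/4$ of $N$. This holds uniformly on compact subsets of $(0,\theta_0]$ for some fixed $\theta_0>0$, and $\theta_0=1$ when $\hat\rho=0$.

Suppose that all scales are degenerate. If $\lim r_k>0$ for every $k$, apply this conclusion with $\rho=r_1$. Otherwise choose $k$ with $\lim r_k=0$ and apply it to every $\rho\in[r_{k+1},r_k]$. In both cases some $[r_{k+1},r_k]$ is not a cycle, contrary to (19).

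*Step 3: nondegenerate scales.* Choose a nondegenerate $\rho$ for which the set $\mathcal I$ of heavy vertices on $[0,\rho]$ has the fewest elements. Put
$$L=\kappa(\rho)+\max_{[0,\rho]}\Big(|\pi^\circ|+\sum_{i\notin\mathcal I}\lambda_i\Big),\qquad\eta(t)=\frac{Lt}{\kappa(t)} .$$
Then $L\lesssim\kappa(\rho)/\rho$, and $\eta(t)\ge t$ for $t\le\rho$. Fix a small $\eta_0>0$. By nondegeneracy, some fixed fraction $\rho_1$ of $\rho$ has $\eta(\rho_1)\le\eta_0$.

Let $t\le\rho$ be admissible with $\eta(t)\le2\eta_0$, and write $\kappa=\kappa(t)$. This $t$ is nondegenerate. That is clear if $t\asymp\rho$, and follows from (26) if $t\ll\rho$. Its heavy vertices lie in $\mathcal I$, so by minimality they are all of $\mathcal I$. Now (18) gives $\int_0^tQ\le C\eta_0\kappa^2t$.

Use (23) with the lower bound in (21). Then use it with the upper bound, averaging over $t'\in[0,t]$. We obtain
$$\big(\tfrac12-C\eta_0\big)\kappa^2\le H(t)\le\frac1{2t}\int_0^t|\nu|^2+C\eta_0\kappa^2 .$$
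The virial identity then gives $\langle w(t),\nu(t)\rangle\ge(1-C\eta_0)\kappa^2t$. On the other hand, $|\nu|\le\kappa$ and $|w(t)|\le(1+C\eta_0)\kappa t$. For small $\eta_0$ it follows that
$$\kappa(t/4)\ge\kappa/2,\qquad|\nu(t)|\ge\kappa/2,\qquad|\nu(t)-w(t)/t|\le C\sqrt{\eta_0}\,\kappa.\tag{27}$$
In particular, $\eta(t/4)\le\eta(t)/2$. Iterate from $\rho_1$; a first failure, even at a step depending on $j$, would contradict (27). So for each fixed $k$, (27) holds throughout $[r_k,\rho_1]$, and
$$\int_{r_k}^{\rho_1}\frac{L\,dt}{\kappa(t)}=\int_{r_k}^{\rho_1}\eta(t)\frac{dt}t\le C.\tag{28}$$

If $\mathcal I$ is empty, then $L\ge1$ and $|\dot\nu|\le CL$. By (27) and (28), the direction of $\zeta:=\nu$ traces a curve of length at most $C$ on $[r_k,\rho_1]$.

Otherwise let $F'$ be the smallest face containing the heavy vertices, and fix $v'\in F'$. Let $\Pi'$ be the orthogonal projection onto $(F'-F')^\perp$, and put $\zeta=\Pi'\nu$. The affine function $v\mapsto\langle w,u-v\rangle$ is nonnegative on $F$. By (18), it is $o(\kappa t)$ at the barycenter of the heavy vertices. This point is relatively interior to $F'$, so the function is $o(\kappa t)$ on all of $F'$. Hence $w-\Pi'w=o(\kappa t)$ and $|\zeta-w/t|\le C\sqrt{\eta_0}\,\kappa$.

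Fix a vector $\mathbf n$ whose set of maximizers on $F$ is $F'$, and put $\mu=\langle\mathbf n,v'-u\rangle$. Write $u(t)$ as a convex combination of vertices. The total weight outside $F'$ is comparable to $\mu$. Each vertex $v$ of positive weight has $\langle w,u-v\rangle=0$, so $\langle w,v'-v\rangle=o(\kappa t)$. Together with (22), this gives
$$\dot\zeta=\Pi'(v'-u)+O(L),\qquad|\Pi'(v'-u)|\le C\mu,\qquad|\langle\zeta,v'-u\rangle|\le C\sqrt{\eta_0}\,\kappa\mu .$$
For $\hat\zeta=\zeta/|\zeta|$ and small $\eta_0$, we get
$$|\zeta|\frac d{dt}\langle\mathbf n,\hat\zeta\rangle\ge\frac\mu2-CL,\qquad|\zeta|\,\Big|\frac{d\hat\zeta}{dt}\Big|\le C(\mu+L).$$
The first inequality and (28) bound $\int\mu/|\zeta|$. The second then bounds the length of the curve $\hat\zeta$, again independently of $k$.

In both cases the direction of $\phi$ is within $C\sqrt{\eta_0}<\vartheta/2$ of that of $\zeta$. Each cycle therefore adds at least $\vartheta/2$ to the length. For large $k$ this contradicts (19).

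Thus some partition has $d(\mathcal P)^2\lesssim\varepsilon$. Lemmas 1 and 2 with $\Lambda=\varepsilon$ give $\Gamma\lesssim\varepsilon^{1+\gamma}$, which is the contradiction sought in Section 3. We have proved the main result.

**Theorem 1.** *Assume (A1)–(A3). For every $c\in\mathbb R$ there are $c'<c$ and $\alpha\in(1,2)$ such that every control with $c'<J(u)<c$ satisfies*
$$W(u)\ge\big(c-J(u)\big)^\alpha.\tag{29}$$

**7. Global and local search.** Call $c$ a *critical value* if $J(u_j)\to c$ and $W(u_j)\to0$ for some sequence of controls. The value of each extremal is critical. By (4), so is the limit value of each run of the LSA. By (29), every real number has an interval immediately below it that contains no critical value. Since $J$ is bounded, we obtain the following.

**Theorem 2.** *Under (A1)–(A3), the set of critical values is at most countable and contains no infinite strictly increasing sequence. In particular, every chain of strictly improving extremals is finite. A procedure that restarts the LSA so that each run has a greater limit value than the preceding one makes finitely many restarts. If it finds such a restart whenever the current value is not optimal, its last value is $\sup J$.*

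No minimal gain per restart is required, although there may be infinitely many critical values.

To pass from (29) to convergence, we adapt the standard argument of [3, 4] to the errors in (3). Assume that $\delta_s=O(s^{-2-\varsigma})$ with $\varsigma>0$. Put
$$c=\lim J(u^s),\quad\Delta_s=\sum_{i\ge s}\delta_i,\quad Z_s=c-J(u^s)+\Delta_s,\quad\ell_s=\|x^{s+1}-x^s\|_{L_2}.$$
By (4), $Z_s-Z_{s+1}\ge W(u^s)+\chi\ell_s^2/2$, and $Z_s\downarrow0$.

Suppose that $s$ is large and $Z_s>2\Delta_s$. Then (29) gives $W(u^s)\ge(Z_s/2)^\alpha$. Hence $Z_s-Z_{s+1}\ge Z_s^{\alpha/2}\ell_s/C$, and by concavity
$$\ell_s\le C\big(Z_s^{1-\alpha/2}-Z_{s+1}^{1-\alpha/2}\big).$$
For the remaining steps in a block $m\le s<2m$, the sum of $\ell_s^2$ is at most $C\Delta_m$. Their total length is therefore $O(\sqrt{m\Delta_m})=O(m^{-\varsigma/2})$.

If the block contains such a step, then $Z_{2m}\le2\Delta_m$. If it does not, then $m(Z_{2m}/2)^\alpha\le Z_0$. Thus $Z_m=O(m^{-1/\alpha})$, and $\sum_{s\ge m}\ell_s$ is bounded by a negative power of $m$. The states are uniformly Lipschitz, so they converge uniformly, also at a power rate.

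It follows that $\psi_{u^s}\to\psi^*$ uniformly and $b(u^s)=\dot x^s-Ax^s\to u^*$ weakly. Finally,
$$\int_T\big[h(\psi_{u^s})+h^*(b(u^s))-\langle\psi_{u^s},b(u^s)\rangle\big]dt\le W(u^s)\to0 .$$
Lower semicontinuity gives $u^*\in\partial h(\psi^*)$ almost everywhere. This proves the next theorem.

**Theorem 3.** *Assume (A1)–(A3) and $\delta_s=O(s^{-2-\varsigma})$ for some $\varsigma>0$. For every initial control and every sequence obeying (3),*
$$\sum_s\|x^{s+1}-x^s\|_{L_2}<\infty,\qquad\max_T|x^s-x^*|=O(s^{-\gamma})$$
*for some $\gamma>0$, where $x^*$ is the trajectory of a relaxed extremal. If $U$ is a polytope, $b(u)=u$ and $f$ is concave, it is an ordinary extremal.*

**8. Examples.** In all examples $T=[0,1]$, $\dot x=u$, $x(0)=0$, $|u_i|\le1$ and $g=|x|^2/2$.

*Example 1: the inequality fails above a level.* Let $n=1$ and $\varphi=l=f=0$. For $a=1/(2k+1)$, let $u$ start at $1$ and change sign at $a,3a,5a,\dots$. The adjoint function $\int_t^1x$ has the sign of $u$, so $W(u)=0$. The values $J(u)=a^2/6$ decrease to $0$, the value of the singular extremal $u=0$.

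*Example 2: under rule (3), $\varsigma=0$ is not enough.* Let $n=1$, $\varphi=x^2/2$, $f=0$ and $l(t)=\frac32-4t+\frac32t^2$. Let $u_\tau$ switch from $1$ to $-1$ at $\tau$. Its adjoint function is $\psi_\tau(t)=2\tau-1+\int_t^1x$, and $l(t)=-\psi_t(t)$. Since $\partial_\tau\psi_\tau(t)\in[2,4]$, the switching function is
$$\psi_\tau(t)+l(t)=k(\tau,t)(\tau-t),\qquad2\le k\le4.\tag{30}$$
Its derivative in $t$ is at most $-4(1-t)$, so it decreases strictly. Thus every $u_\tau$ is an extremal, and $J(u_\tau)$ is constant. The control $u_{\tau'}$ solves the problem linearized at $u_\tau$ with error at most $4(\tau'-\tau)^2$. Hence the divergent sequence $\tau_s=\frac12+\frac14\sin\ln(s+1)$ obeys (3) with $\delta_s=(s+1)^{-2}$.

*Example 3: smoothness is not enough, even for exact steps.* Take two independent copies of Example 2, and add a function $\Xi(x(1))$ to $\varphi$. We use a variant of the classical "Mexican hat" (see [3]). In polar coordinates $(r,\theta)$, put $\varrho=1/(r-\frac12)$ and
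$$\Xi=-\epsilon\,e^{\Psi},\qquad\Psi=-\varrho+2\sin(\varrho-\theta)\qquad(\tfrac12<r\le\tfrac34).$$
Let $\Xi=0$ for $r\le\frac12$, and extend it to a $C^\infty$ function with compact support. For small $\epsilon>0$, the function $\varphi$ remains strongly convex.

Start from a control $u_\tau$, $\tau\in(0,1)^2$, whose endpoint has large $\varrho$. The term $\nabla\Xi$ only shifts the switching functions (30). So the exact LSA stays in this family, and the endpoints $X_s=x^s(1)$ satisfy
$$\tfrac12|\nabla\Xi(X_s)|\le|X_{s+1}-X_s|\le|\nabla\Xi(X_s)|=O(\varrho_s^2e^{-\varrho_s}).$$
On the family, $J=\mathrm{const}+\Xi$. Hence $\Psi(X_s)$ does not increase, the endpoints stay in the annulus, and $\varrho_s\ge\varrho_0-4$.

By (4), the steps tend to zero. Since $(\partial_\varrho+\partial_\theta)\Psi=-1$, the function $\Xi$ has no critical point in the annulus. Therefore $\varrho_s\to\infty$ and $\varrho_{s+1}-\varrho_s\to0$. If $X_s$ converged, we would have $\Psi(X_s)=-\varrho_s+2\sin(\varrho_s-\theta_\infty)+o(1)$, which is not monotone. So $x^s(1)$ diverges. The states are uniformly Lipschitz, so they also diverge in $L_2$. All hypotheses of Theorem 2 of [1] hold in this example.

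**9. Conclusion.** For problems satisfying (A1)–(A3), the PMP residual obeys a Łojasiewicz inequality below every level. Consequently, the states of a sufficiently accurate local search converge from any initial control, and a global search can improve on its result only finitely many times. The examples show that the inequality cannot be made two-sided, and that Theorem 3 fails for $C^\infty$ data and for errors of order $s^{-2}$.

The proof gives no explicit value of $\alpha$ and no bound on the number of restarts. It does not cover curved control sets or integrands that are convex but not strongly convex.
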